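\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title[Condition numbers at all times]{Condition numbers for linear ordinary differential equations at all times: bounds from the eigenvalues alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $K(t,y_0)$ be the relative condition number of the problem $y_0\mapsto\e^{tA}y_0$. Maset proved that, for a generic $y_0\in\C^n$, it is asymptotically equivalent to a bounded function of $t$, with error estimates that depend on the eigenvectors of $A$. We obtain bounds that hold at all times simultaneously and involve only the eigenvalues. If these are real and $y_0$ is uniform on the unit sphere of $\C^n$, then $\sup_tK(t,y_0)>x$ has probability at most $6\pi n^{3/2}/x$, however non-normal or defective $A$ is. This is optimal up to an absolute constant. We prove an equally sharp bound for every matrix on bounded time intervals, and a bound on the whole time axis when the eigenvalues have distinct real parts. The upper bounds extend to Gaussian perturbations of any initial value and to any output $C\e^{tA}y_0$. We also bound the total variation in time of the condition numbers, and we extend the asymptotic theorem to outputs, where a second term becomes necessary.
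\end{abstract}

\maketitle

\section{Introduction}

Consider the linear Ordinary Differential Equation (ODE)
\begin{equation}\label{ode}
y'(t)=Ay(t),\ t\in\R,\qquad y(0)=y_0,
\end{equation}
with $A\in\C^{n\times n}$ and $y_0\in\C^n\setminus\{0\}$. We ask how much a relative error in $y_0$ can be magnified along the solution. This is the relative conditioning of
\begin{equation}\label{problem}
y_0\mapsto\e^{tA}y_0,
\end{equation}
and we study it during the transient as well as for large $t$.

For absolute errors the picture is classical. The eigenvalues decide the long-time behavior, but they give no control of the transient, which can be arbitrarily large for a non-normal matrix with a prescribed spectrum \cite{TE}. For perturbations of $A$ rather than of $y_0$, see \cite{VL}.

The relative conditioning of (\ref{problem}) was studied for normal matrices in \cite{Ma18}, and the long-time behavior of componentwise relative errors in \cite{FM}. The work closest to ours is Maset's paper \cite{Ma25}, which determines the long-time behavior for every $A$. It lists two questions among its open directions. One is the transient, where pseudospectra give no lower bound for $\|\e^{tA}y_0\|$. The other is the conditioning of an output $C\e^{tA}y_0$. It also announces two sequels, one on real equations and one on experiments and on the onset of the asymptotic regime, which we know only through its description of them.

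We address both questions. The main conclusion is that, \emph{for a random complex initial value, the transient relative conditioning can be bounded in terms of the eigenvalues alone}.

\subsection{The condition numbers}

We use the Euclidean norm and the induced matrix norm. Let $\widehat y_0=y_0/\|y_0\|$, and let the unit vector $\widehat z_0$ be the direction in which $y_0$ is perturbed. The \emph{directional} and the \emph{pointwise} condition numbers of \cite{Ma25} are
\[
K(t,y_0,\widehat z_0)=\frac{\|\e^{tA}\widehat z_0\|}{\|\e^{tA}\widehat y_0\|},\qquad
K(t,y_0)=\frac{\|\e^{tA}\|}{\|\e^{tA}\widehat y_0\|}.
\]
For a non-zero matrix $C$ with $n$ columns, the pointwise condition number of the output is
\[
K_C(t,y_0)=\frac{\|C\e^{tA}\|}{\|C\e^{tA}\widehat y_0\|}\in[1,+\infty].
\]

The main result of \cite[Sections 3 and 5]{Ma25} gives explicit functions $K_\infty$ such that
\begin{equation}\label{maset}
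K(t,y_0,\widehat z_0)\sim K_\infty(t,y_0,\widehat z_0),\qquad K(t,y_0)\sim K_\infty(t,y_0),\qquad t\to+\infty,
\end{equation}
where $\sim$ means that the ratio tends to $1$. For generic $y_0$ and $\widehat z_0$, these functions are bounded and bounded away from zero. We improve this result in three respects.

\begin{itemize}
\item[A.] The error estimates in (\ref{maset}) involve the spectral projections of $A$, and they become effective only after a time that the eigenvalues do not control. Theorem \ref{main} bounds the supremum of $K(t,y_0)$ over time, transient included, with no reference to the projections. Theorem \ref{sharp} gives a matching lower bound.
\item[B.] The convergence in (\ref{maset}) is not uniform in $A$, $y_0$ or $\widehat z_0$. Theorem \ref{variation} bounds the fluctuations of the condition numbers uniformly in the eigenvectors, in $y_0$ and in $\widehat z_0$.
\item[C.] The proof of (\ref{maset}) uses that the leading term of the solution stays away from zero. This fails for outputs. Theorem \ref{output} gives an asymptotic form for every $C$, and Example \ref{exoutput} shows that the leading term alone is not enough.
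\end{itemize}

Several tools come from elsewhere. The starting point is Voorhoeve's complex Rolle theorem for exponential polynomials \cite{Vo}; see \cite{KY,NY} for its geometric versions. The Gaussian averaging that converts it into a bound on length is in the spirit of \cite{EK}. On the whole axis we use the classical device of a dominant term. The closest result there is that of Novikov and Shapiro \cite[Proposition 9]{NS}, who count zeros of exponential polynomials in an infinite strip. Small values are counted by Rice's crossing method; for the minimum modulus of Gaussian trigonometric polynomials see \cite{YZ}. Our model of a random initial value is that of smoothed analysis \cite{BC}.

\subsection{Plan of the paper}

Section \ref{slength} bounds the projective length of the curves generated by (\ref{ode}). Section \ref{stransient} proves the main theorem and discusses its sharpness and its hypotheses. Section \ref{svariation} concerns total variation. Section \ref{sfinal} returns to the asymptotic condition numbers, and Section \ref{sconclusion} sums up. Two appendices contain the technical lemmas, with full proofs.

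\section{Projective length}\label{slength}

The condition numbers do not change when $\e^{tA}$ is multiplied by a scalar function. We therefore measure how far $\e^{tA}$ travels up to scalar factors.

\subsection{Notations}

Let $\lambda_i=r_i+\ii\omega_i$, $i=1,\ldots,p$, be the distinct eigenvalues of $A$, with $r_1\ge\cdots\ge r_p$. Let $m_i$ be the size of the largest Jordan block of $\lambda_i$, let $P_{i0}$ be its spectral projection, and let $P_{il}=(A-\lambda_iI)^lP_{i0}$. Then $P_{il}=0$ for $l\ge m_i$, and
\begin{equation}\label{exp}
\e^{tA}=\sum_{i=1}^p\e^{\lambda_it}\sum_{l=0}^{m_i-1}\frac{t^l}{l!}P_{il}.
\end{equation}
We set
\[
d=\sum_im_i\le n,\qquad \Omega=\max_i\omega_i-\min_i\omega_i,\qquad \gamma=\min_{i\ne j}|r_i-r_j|.
\]
For an interval $J\subseteq\R$ of length $|J|\le+\infty$, we define
\begin{equation}\label{H}
H(J):=\min\Big\{\pi d+\Omega|J|,\ \ 17(d-p+1)\,d\,\Big(d+\frac{\Omega}{\gamma}\Big)\Big\}.
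\end{equation}
Here $0\cdot\infty=0$, and the second entry is omitted if $p=1$ or $\gamma=0$. Replacing $d$ by $n$ gives an upper bound for $H(J)$ that involves only $n$, $|J|$ and the eigenvalues.

Let $\mathcal E$ be the space of the functions $\sum_i\e^{\lambda_it}u_i(t)$, where $u_i$ is a polynomial of degree less than $m_i$. The entries of $\e^{tA}$ belong to $\mathcal E$.

A \emph{standard Gaussian} vector of $\C^N$ has density $\pi^{-N}\e^{-\|z\|^2}$. Inner products are linear in the first argument.

\subsection{The speed of a curve}

For a smooth curve $\phi$ in $\C^N$, at the times where $\phi\ne0$, put
\[
\mu_\phi=\frac{\langle\phi',\phi\rangle}{\|\phi\|^2},\qquad
v_\phi=\frac{\|\phi'-\mu_\phi\phi\|}{\|\phi\|}=\min_{\zeta\in\C}\frac{\|\phi'-\zeta\phi\|}{\|\phi\|}.
\]
Then $\re\mu_\phi=(\log\|\phi\|)'$. The number $v_\phi$ is the Fubini--Study speed, and it is unchanged when $\phi$ is multiplied by a non-vanishing scalar function. The \emph{projective length} of $\phi$ on $J$ is
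\[
\ell_J(\phi)=\int_Jv_\phi\,dt.
\]
The zeros of a non-zero $\phi\in\mathcal E^N$ are isolated, and we ignore them in integrals.

\begin{lemma}\label{ratio}
Let $g$ be standard Gaussian and $\phi(t)\ne0$. Then $\langle\phi'(t),g\rangle/\langle\phi(t),g\rangle$ has the law of $\mu_\phi(t)+v_\phi(t)Z$, where $Z$ has density $\pi^{-1}(1+|z|^2)^{-2}$ on $\C$. Moreover $\E Z=0$. If $S,S'$ are independent copies of $\re Z$, or of $\im Z$, then, for real $a$ and $v$,
\[
\E|a+vS|=\sqrt{a^2+v^2},\qquad \E|S-S'|=\frac\pi2.
\]
\end{lemma}

\begin{proof}
The vectors $\phi$ and $\phi'-\mu_\phi\phi$ are orthogonal. So $Z$ is the ratio of two independent standard Gaussians, which has the stated density and is integrable and symmetric. The density of $S$ is $\frac12(1+s^2)^{-3/2}$. The functions $\E|a+S|$ and $\sqrt{1+a^2}$ have the same second derivative, and both are $|a|+o(1)$ at infinity, so they coincide. Finally, $\E|S-S'|=\E\sqrt{1+S^2}=\pi/2$.
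\end{proof}

\subsection{The length of the curves in $\mathcal E^N$}

The next proposition holds for arbitrary vector coefficients. This is why the eigenvectors of $A$ do not appear in our bounds.

\begin{proposition}\label{length}
Let $\phi\in\mathcal E^N$ be non-zero, let $J$ be an interval, and let $\omega_-=\min_i\omega_i$. Then
\begin{equation}\label{strong}
\int_J\sqrt{v_\phi^2+(\im\mu_\phi-\omega_-)^2}\,dt\le\pi(d-1)+\Omega|J|.
\end{equation}
Moreover,
\begin{equation}\label{lengthH}
1+\ell_J(\phi)\le H(J).
\end{equation}
\end{proposition}

\begin{proof}
For standard Gaussian $g$, the function $f=\langle\phi,g\rangle$ is almost surely a non-zero element of $\mathcal E$. By Lemma \ref{ratio}, the integrand in (\ref{strong}) equals $\E|\im(f'/f)-\omega_-|$. Hence (\ref{strong}) follows from Tonelli's theorem and Lemma \ref{rolle} of Appendix \ref{appA}.

Inequality (\ref{strong}) gives (\ref{lengthH}) for the first entry of (\ref{H}). The second entry is derived from (\ref{strong}) in Lemma \ref{whole} of Appendix \ref{appA}.
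\end{proof}

\section{The transient behavior of $K(t,y_0)$}\label{stransient}

\subsection{A bound at all times}

The next theorem is our main result. The case $C=I$ is that of $K(t,y_0)$.

\begin{theorem}\label{main}
Let $A\in\C^{n\times n}$ and $C\ne0$ be arbitrary. Let $J\subseteq\R$ be an interval, and let $x>0$.
\begin{itemize}
\item[a)] If $y_0=\overline y+\sigma g$, with any $\overline y\in\C^n$, $\sigma>0$ and $g$ standard Gaussian, then
\[
\Prob\Big(\sup_{t\in J}K_C(t,y_0)>x\,\frac{\|y_0\|}{\sigma}\Big)\le\frac{2H(J)}{x}.
\]
\item[b)] If $y_0$ is uniformly distributed on the unit sphere of $\C^n$, then
\[
\Prob\Big(\sup_{t\in J}K_C(t,y_0)>x\Big)\le\frac{6\sqrt n\,H(J)}{x}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
For a), we may assume $\epsilon:=1/x\le1/2$, since $H(J)\ge\pi$. Put $\Phi(t)=C\e^{tA}$. The event to be estimated is
\[
E=\{\|\Phi(t)y_0\|<\epsilon\sigma\|\Phi(t)\|\text{ for some }t\in J\}.
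\]
We reduce it to a scalar output. Let $h$ be a standard Gaussian vector in the output space, independent of $g$, and let
\[
E_h=\{|h^*\Phi(t)y_0|<\epsilon\sigma\|h^*\Phi(t)\|\text{ for some }t\in J\}.
\]

Fix $y_0$ for which $E$ occurs, a time $t$ at which the inequality in $E$ holds, and a unit vector $z$ with $\|\Phi(t)z\|=\|\Phi(t)\|$. Write $\Phi(t)y_0=\|\Phi(t)y_0\|\,a$ and $\Phi(t)z=\|\Phi(t)\|\,b$, with unit vectors $a,b$. After multiplying $z$ by a phase, we may assume that $\langle a,b\rangle$ is real. Then the Gaussian pair $(h^*a,h^*b)$ is exchangeable. So, with probability at least $1/2$ in $h$, we have $|h^*a|\le|h^*b|$ and $h^*b\neq0$. In that case
\[
|h^*\Phi(t)y_0|<\epsilon\sigma\|\Phi(t)\|\,|h^*b|=\epsilon\sigma|h^*\Phi(t)z|\le\epsilon\sigma\|h^*\Phi(t)\|.
\]
By Fubini's theorem, $\Prob(E)\le2\,\Prob(E_h)$.

Now fix $h$ with $h^*C\ne0$, which holds almost surely. The row $\phi=h^*\Phi$ belongs to $\mathcal E^n$ and never vanishes, because $\e^{tA}$ is invertible. Also $f_0=\phi\overline y/\sigma\in\mathcal E$, and $h^*\Phi y_0/\sigma=f_0+\phi g$. By Lemma \ref{crossing} of Appendix \ref{appB} and by (\ref{lengthH}),
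\[
\Prob(E_h\mid h)\le\epsilon^2+\epsilon\,\ell_J\big((f_0,\phi)\big)\le\epsilon H(J).
\]
This proves a).

For b), take $\overline y=0$ and $\sigma=1$. The function $K_C(\cdot,g)$ depends only on $g/\|g\|$, which is uniform and independent of $\|g\|$. By Markov's inequality, $\Prob(\|g\|^2\le2n)\ge1/2$. Applying a) with $x/\sqrt{2n}$ in place of $x$, we get
\[
\tfrac12\,\Prob\big(\sup\nolimits_JK_C>x\big)\le2\sqrt{2n}\,H(J)/x.\qedhere
\]
\end{proof}

\begin{remark}\label{cases}\quad
\begin{itemize}
\item[1.] In b), the probability is at most
\[
\begin{array}{ll}
6\pi n^{3/2}/x&\text{for $J=\R$, if the eigenvalues are real;}\\[2pt]
6\sqrt n\,(\pi n+\Omega T)/x&\text{for $J=[0,T]$ and every $A$;}\\[2pt]
102\,n^{3/2}(n+\Omega/\gamma)/x&\text{for $J=\R$, if $p=n$ and $\gamma>0$.}
\end{array}
\]
The last case includes almost every $A\in\C^{n\times n}$.
\item[2.] We have $1/K(t,\widehat z_0)\le K(t,y_0,\widehat z_0)\le K(t,y_0)$. So, for random $y_0$ and $\widehat z_0$, the theorem bounds the directional condition number from both sides.
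\item[3.] Taking for $C$ each row of $I$ controls the relative errors of all the components at once, with a further factor $n$ in the probability.
\item[4.] If another norm lies between $a\|\cdot\|$ and $b\|\cdot\|$, the corresponding $K(t,y_0)$ differs from the Euclidean one by at most a factor $(b/a)^2$.
\end{itemize}
\end{remark}

\subsection{Is the bound sharp?}

The answer is yes, already for $C=I$. The reason is that a strongly non-normal matrix can imitate any scalar output. For $B\in\C^{(n-1)\times(n-1)}$, a row $c\ne0$ and $L,M>0$, consider
\begin{equation}\label{imitate}
A=\begin{pmatrix}-L&Mc(B+LI)\\0&B\end{pmatrix},\qquad
\e^{tA}=\begin{pmatrix}\e^{-Lt}&Mc(\e^{tB}-\e^{-Lt}I)\\0&\e^{tB}\end{pmatrix}.
\end{equation}
Let $y_0'$ consist of the last $n-1$ components of $y_0$. Dividing $\e^{tA}$ by $M$, we find, for $t>0$,
\begin{equation}\label{limit}
\lim_{M\to\infty}K(t,y_0)=\frac{\|\phi(t)\|\,\|y_0\|}{|\phi(t)y_0'|}\in(0,+\infty].
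\end{equation}
Here $\phi(t)=c\,\e^{tB}$ if $L=M$. If $L$ is fixed, then $\phi(t)=c(\e^{tB}-\e^{-Lt}I)$, provided that this row is non-zero.

\begin{theorem}\label{sharp}
There is an absolute constant $c_0>0$ with the following property. For all $n\ge3$, $\Omega\ge0$, $T>0$ and $x>0$, there is a matrix $A$ with $n$ distinct eigenvalues, with the given $\Omega$ and with $\gamma=\lfloor n/3\rfloor/T$, such that, for $y_0$ uniform on the unit sphere of $\C^n$,
\[
\Prob\Big(\sup_{0\le t\le T}K(t,y_0)>x\Big)\ge c_0\min\Big\{1,\frac{\sqrt n\,(n+\Omega T)}{x}\Big\}.
\]
For $\Omega=0$, the matrix and its eigenvalues are real.
\end{theorem}

\begin{proof}
Put $m=\lfloor n/3\rfloor\ge n/5$, $\delta=1/\gamma=T/m$ and $\tau=\Omega/\gamma$. We use (\ref{imitate}) with $L=M\ge n\gamma$ and a diagonal $B$. For $k=1,\ldots,m$ and a parameter $R\ge2\gamma$, set
\begin{align*}
B_{2k-1,2k-1}&=kR,& c_{2k-1}&=\e^{-R\delta k(k-1)/2},\\
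B_{2k,2k}&=kR+\gamma+\ii\Omega,& c_{2k}&=c_{2k-1}\,\e^{-(\gamma+\ii\Omega)k\delta}.
\end{align*}
Any remaining diagonal entries of $B$ are $0,-\gamma,-2\gamma,\ldots$, and the corresponding entries of $c$ are zero. Then $A$ has the required $\Omega$ and $\gamma$.

Let $t=k\delta-s$ with $0<s<\delta$, and put $w(s)=\e^{-(\gamma+\ii\Omega)s}$. The exponent $jt-\delta j(j-1)/2$ has a unique maximum over the integers $j$, at $j=k$. So, as $R\to\infty$, the suitably scaled row $c\,\e^{tB}$ tends to the row with entries $1$ and $w(s)$ in positions $2k-1$ and $2k$, and zeros elsewhere.

We may take $y_0=g=(g_0,g_1,\ldots,g_{n-1})$ standard Gaussian. We let $M\to\infty$ and then $R\to\infty$, using (\ref{limit}) and Fatou's lemma. It then suffices to prove the lower bound, with a larger constant, for the event
\begin{equation}\label{event}
|g_{2k-1}+w(s)g_{2k}|<\|g\|/x\quad\text{for some }k\le m\text{ and }s\in(0,\delta).
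\end{equation}

Put $\epsilon=\min\{1,\sqrt{n/6}/x\}$. Let $E_k$ be the event that $|g_{2k-1}+w(s)g_{2k}|<\epsilon$ for some $s\in(0,\delta)$. With $\zeta=-g_1/g_2$, the event $E_1$ occurs if $|g_2|\le1$ and $|\zeta-w(s)|<\epsilon$ for some $s\in(0,\delta)$. Consider the points
\begin{equation}\label{region}
\zeta=w(s)\e^{\ii\theta},\qquad \tfrac13<\gamma s<\tfrac23,\qquad |\theta|<\theta_0:=\tfrac13\min\{1,\epsilon(1+\tau)\}.
\end{equation}
For such a point, $s'=s-\theta/(\gamma+\Omega)$ lies in $(0,\delta)$. The exponential is $1$-Lipschitz in the left half-plane, so
\[
|w(s')-\zeta|\le\Big|\frac{(\gamma+\ii\Omega)\theta}{\gamma+\Omega}-\ii\theta\Big|=\frac{\sqrt2\,|\theta|}{1+\tau}<\epsilon.
\]
The region (\ref{region}) lies in the unit disk, and its area is a constant multiple of $\theta_0$. The pair $(\zeta,g_2)$ has density $\pi^{-2}|g_2|^2\e^{-|g_2|^2(1+|\zeta|^2)}$. Hence $\Prob(E_k)\ge c_1\theta_0$, with an absolute constant $c_1>0$.

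The events $E_k$ are independent, so their union has probability at least
\[
1-\e^{-c_1m\theta_0}\ge\tfrac12\min\{1,c_1m\theta_0\}.
\]
They are also independent of the other $n-2m\ge n/3$ components of $g$. By the Paley--Zygmund inequality, the squared norm of these components is at least $n/6$ with probability at least $1/8$. When this happens and some $E_k$ occurs, (\ref{event}) holds. Since $m(1+\tau)=m+\Omega T\ge\max\{1,(n+\Omega T)/5\}$, the claim follows.
\end{proof}

Thus the first two bounds in point 1 of Remark \ref{cases} are optimal up to an absolute constant. In Theorem \ref{sharp} we have $\Omega T\ge n\Omega/(5\gamma)$, so the third bound is also optimal when $\Omega/\gamma\ge n$.

\subsection{Can the hypotheses be dropped?}

The next two examples show that they cannot, even though $\sup_{t\ge0}K(t,y_0)$ is almost surely finite for every fixed $A$, by (\ref{maset}).

\begin{example}[Equal real parts]\label{exequal}
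In (\ref{imitate}), take $L=1$, $c=(1,1,1)$ and $B=\mathrm{diag}(0,\ii,\ii\alpha)$ with $\alpha$ irrational. The spectrum of $A$ does not depend on $M$.

With positive probability $p_0$, the moduli of the three components of a uniform $y_0$ that form $y_0'$ satisfy the triangle inequalities. Kronecker's theorem then gives $\liminf_{t\to+\infty}|c\,\e^{tB}y_0'|=0$, so the limit (\ref{limit}) is unbounded in $t$. By Fatou's lemma,
\[
\liminf_{M\to\infty}\Prob\big(\sup\nolimits_{t\ge0}K(t,y_0)>x\big)\ge p_0\quad\text{for every }x.
\]
So, if $\Omega>0$ and $\gamma=0$, the eigenvalues need not control an infinite time interval.
\end{example}

\begin{example}[Real initial values]\label{exreal}
In (\ref{imitate}), take $L=M$, $B=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$ and $c=(1,-s)$. Then $\phi(t)=(1,t-s)$.

Let $y_0$ be uniform on the unit sphere of $\R^3$. With probability tending to $1$ as $s\to+\infty$, the function $\phi(t)y_0'$ has a positive zero, at which the limit (\ref{limit}) is infinite. So, for every $x$, the supremum of $\Prob(\sup_{t\ge0}K(t,y_0)>x)$ over real $3\times3$ matrices with real eigenvalues is $1$. In Theorem \ref{main} the matrix may be real, but the randomness must be complex, as is the notion of a generic case in \cite{Ma25}.
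\end{example}

\section{The total variation of $K(t,y_0,\widehat z_0)$ and $K(t,y_0)$}\label{svariation}

The eigenvalues cannot determine when the asymptotic regime begins. They do limit how much the condition numbers can move before it. Points a) and b) of the next theorem need no genericity and no randomness.

\begin{theorem}\label{variation}
Let $A\in\C^{n\times n}$, and let $J$ be an interval.
\begin{itemize}
\item[a)] For every $y_0$ and $\widehat z_0$,
\[
\int_J\Big|\frac{d}{dt}\arctan K(t,y_0,\widehat z_0)\Big|\,dt\le H(J).
\]
\item[b)] For every $y_0$,
\[
\int_J\Big|\frac{d}{dt}\frac1{K(t,y_0)}\Big|\,dt\le2\sqrt n\,H(J).
\]
\item[c)] For $y_0$ and $\widehat z_0$ independent and uniform on the unit sphere of $\C^n$,
\[
\E\int_J\Big|\frac{d}{dt}\log K(t,y_0,\widehat z_0)\Big|\,dt\le\frac\pi2\,H(J).
\]
\end{itemize}
\end{theorem}

\begin{proof}
For a), let $\phi=(\e^{tA}\widehat z_0,\e^{tA}\widehat y_0)\in\mathcal E^{2n}$, and let $a,b>0$ be the norms of its two blocks. Put $\xi=\re\mu_\phi$. Taking in each block the component along that block, we get
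\[
(a^2+b^2)\,v_\phi^2\ge(a'-\xi a)^2+(b'-\xi b)^2\ge\frac{(a'b-ab')^2}{a^2+b^2}.
\]
Thus $|(\arctan(a/b))'|\le v_\phi$, and (\ref{lengthH}) applies.

For b), regard $\Phi(t)=\e^{tA}$ as a curve in $\mathcal E^{n^2}$, with the Frobenius norm $\|\cdot\|_F$. Put $\Psi=\Phi\exp(-\int_0^t\mu_\Phi)$. Then
\[
\|\Psi'\|\le\|\Psi'\|_F=v_\Phi\|\Psi\|_F\le\sqrt n\,v_\Phi\|\Psi\|.
\]
The function $1/K(t,y_0)=\|\Psi\widehat y_0\|/\|\Psi\|$ is locally Lipschitz. Almost everywhere, its derivative is at most $2\|\Psi'\|/\|\Psi\|$ in modulus. Apply (\ref{lengthH}) again.

For c), the derivative does not depend on the lengths of the two vectors. So we may replace them by independent standard Gaussians $y,z$. Let $h$ be a third independent standard Gaussian, and put $\phi=h^*\e^{tA}$. By Lemma \ref{ratio}, $(\log\|\e^{tA}y\|)'=\E_h\re(\phi'y/\phi y)$, and likewise for $z$. Hence, by Lemma \ref{ratio} once more,
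\[
\E\,|(\log K)'|\le\E_h\,\E_{y,z}\Big|\re\frac{\phi'z}{\phi z}-\re\frac{\phi'y}{\phi y}\Big|=\frac\pi2\,\E_h\,v_\phi .
\]
Integrate over $J$ and use (\ref{lengthH}).
\end{proof}

\begin{remark}
Suppose $\Omega=0$ or $\gamma>0$, so that $H(\R)<\infty$. Point a) implies that $K(t,y_0,\widehat z_0)$ has a limit in $[0,+\infty]$, and point c) implies that this limit is almost surely finite and positive. These facts also follow from (\ref{maset}). The theorem adds a uniform statement. For instance, if the eigenvalues are real, there are at most $\pi n/\eta$ disjoint time intervals over which $\arctan K(t,y_0,\widehat z_0)$ changes by $\eta$ or more, whatever $A$, $y_0$ and $\widehat z_0$ are.
\end{remark}

\section{Final considerations about the asymptotic condition numbers}\label{sfinal}

\subsection{The transient and the asymptotic level}

Complex conjugate eigenvalues have $\gamma=0$. In this situation Theorem \ref{main} can still be used up to the onset of the asymptotic regime, and non-normality then enters only through a logarithm.

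Let $A=VDV^{-1}$ with $D$ diagonal, and let $\kappa=\|V\|\|V^{-1}\|$. Suppose that the real parts are not all equal, and let $\gamma_1$ be the distance from $r_1$ to the next one. For generic $y_0$, the asymptotic form in (\ref{maset}) is
\[
K_\infty(t,y_0)=\frac{\|Q(t)\|}{\|Q(t)\widehat y_0\|},\qquad Q(t)=\sum_{r_i=r_1}\e^{\ii\omega_it}P_{i0}.
\]

\begin{corollary}\label{logkappa}
For $y_0$ uniform on the unit sphere of $\C^n$ and $x\ge1$,
\[
\Prob\Big(\sup_{t\ge0}K(t,y_0)>3x\Big)\le\Prob\Big(\sup_{t\ge0}K_\infty(t,y_0)>x\Big)+\frac{2\sqrt n}{x}\Big(\pi n+\frac{\Omega}{\gamma_1}\log(2\kappa x)\Big).
\]
\end{corollary}

\begin{proof}
Let $T=\gamma_1^{-1}\log(2\kappa x)$. For $t\ge T$, we have
\[
\|\e^{-r_1t}\e^{tA}-Q(t)\|\le\kappa\e^{-\gamma_1t}\le\frac{\|Q(t)\|}{2x},
\]
because $Q(t)$ has an eigenvalue of modulus $1$. So $K_\infty(t,y_0)\le x$ implies $K(t,y_0)\le2x+1\le3x$ for $t\ge T$. On $[0,T]$, use Theorem \ref{main} b).
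\end{proof}

\subsection{The asymptotic condition number of an output}

Let $r$ be the largest real part of an eigenvalue $\lambda_i$ with $CP_{i0}\ne0$. Let $L$ be the largest $l$ such that $CP_{il}\neq0$ for some $i$ with $r_i=r$. For an integer $s\ge1$, we keep the $s$ highest powers of $t$ and define
\[
F_s(t)=\sum_{l=\max\{0,L-s+1\}}^{L}\frac{t^l}{l!}\sum_{r_i=r}\e^{\ii\omega_it}CP_{il},\qquad
K^{(s)}_\infty(t,y_0)=\frac{\|F_s(t)\|}{\|F_s(t)\widehat y_0\|}.
\]
For $C=I$ and generic $y_0$, the function $K_\infty^{(1)}$ is the asymptotic form in (\ref{maset}).

\begin{theorem}\label{output}
Let $A$ and $C\ne0$ be arbitrary. Let $\psi>0$ be non-decreasing, with $\int_1^\infty dt/\psi(t)<\infty$. For almost every $y_0\in\C^n$, as $t\to+\infty$:
\begin{itemize}
\item[a)] $K_C(t,y_0)=o(\psi(t))$;
\item[b)] for every $s\ge2$,
\[
\frac{K_C(t,y_0)}{K_\infty^{(s)}(t,y_0)}=1+o\big(t^{1-s}\log^2t\big).
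\]
In particular, $K_C(t,y_0)\sim K_\infty^{(2)}(t,y_0)$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\eta>0$, and let $y_0$ be uniform on the sphere. By Theorem \ref{main} b), the supremum of $K_C$ on $[k,k+1]$ exceeds $\eta\psi(k)$ with probability at most $6\sqrt n(\pi d+\Omega)/(\eta\psi(k))$. These bounds are summable in $k$. The Borel--Cantelli lemma, applied along a sequence $\eta\to0$, gives a).

For b), put $G(t)=\e^{-rt}C\e^{tA}$. By (\ref{exp}), $G=F_s+O(t^{L-s})$ for every $s\geq1$. Choose $i$ with $r_i=r$ and $CP_{iL}\neq0$. Then
\[
F_1(t)P_{i0}=\frac{t^L}{L!}\,\e^{\ii\omega_it}CP_{iL}.
\]
So $\|F_1(t)\|$, and hence $\|G(t)\|$, is at least a positive multiple of $t^L$ for large $t$. It follows that $\|G-F_s\|=O(t^{-s})\|G\|$, and therefore
\begin{equation}\label{precision}
\frac{\|F_s\|}{\|G\|}=1+O(t^{-s}),\qquad
\frac{\|F_s\widehat y_0\|}{\|G\widehat y_0\|}=1+O\big(t^{-s}K_C(t,y_0)\big).
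\end{equation}
Now apply a) with $\psi(t)=(2+t)\log^2(2+t)$.
\end{proof}

When $K_C$ is bounded, (\ref{precision}) shows that $s=1$ suffices. This is the generic case of (\ref{maset}). The next example shows that, for outputs, neither the boundedness nor the one-term form survives, and that the power of $t$ in a) cannot be lowered.

\begin{example}\label{exoutput}
Let $\alpha$ be irrational. Let $A\in\C^{6\times6}$ consist of three Jordan blocks of size $2$, with eigenvalues $0$, $\ii$ and $\ii\alpha$. Take $C=(1,0,1,0,1,0)$ and $y_0=(u_0,w_0,u_1,w_1,u_2,w_2)$. Then $C\e^{tA}y_0=U(t)+tW(t)$, where
\[
U(t)=u_0+u_1\e^{\ii t}+u_2\e^{\ii\alpha t},\qquad W(t)=w_0+w_1\e^{\ii t}+w_2\e^{\ii\alpha t}.
\]
Hence
\[
K_C=\frac{\sqrt{3(1+t^2)}\,\|y_0\|}{|U+tW|},\qquad K_\infty^{(1)}=\frac{\sqrt3\,\|y_0\|}{|W|}.
\]

Consider the non-empty open set of those $y_0$ for which $|w_0|,|w_1|,|w_2|$ satisfy the strict triangle inequalities and $|u_0|>|u_1|+|u_2|+720|w_2|$. Choose $\theta_1,\theta_2\in[0,2\pi)$ with $w_0+w_1\e^{\ii\theta_1}+w_2\e^{\ii\theta_2}=0$. Put $t_k=\theta_1+2\pi k$ and $\beta=(\theta_2-\alpha\theta_1)/(2\pi)$.

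By Chebyshev's theorem \cite[Theorem 440]{HW}, for irrational $\alpha$ and any real $\beta$ there are infinitely many positive integers $k$ such that $k\alpha-\beta$ is within $3/k$ of an integer. For these $k$,
\[
t_k|W(t_k)|\le4\pi k\cdot\frac{6\pi|w_2|}{k}\le240|w_2|,\qquad |U(t_k)|\ge720|w_2|.
\]
Since $U$ is bounded, we obtain on the whole open set
\[
\limsup_{t\to+\infty}\frac{K_C(t,y_0)}{t}>0,\qquad
\liminf_{t\to+\infty}\frac{K_C(t,y_0)}{K_\infty^{(1)}(t,y_0)}\le\frac12 .
\]
\end{example}

\section{Conclusion}\label{sconclusion}

We have passed from the long-time description (\ref{maset}) of the relative conditioning of (\ref{problem}) to estimates that hold at all times. The results are as follows.

\begin{itemize}
\item For a random complex initial value, the supremum of $K(t,y_0)$ over a bounded interval is controlled by the eigenvalues of $A$. The same is true on the whole axis if the eigenvalues are real or have distinct real parts (Theorem \ref{main}).
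\item The orders $n^{3/2}$ for real eigenvalues and $\sqrt n(n+\Omega T)$ on $[0,T]$ are optimal (Theorem \ref{sharp}). Examples \ref{exequal} and \ref{exreal} mark the limits of such bounds.
\item The same spectral quantity bounds the total variation of the condition numbers, in the sense of Theorem \ref{variation}.
\item Every output has, for almost every $y_0$, a two-term asymptotic condition number. One term is not enough in general (Theorem \ref{output} and Example \ref{exoutput}).
\end{itemize}

One quantitative point remains open. On the whole axis with $\Omega>0$, we have shown the bound to be optimal only for simple eigenvalues and $\Omega/\gamma\ge n$. We do not know whether the second entry of (\ref{H}) can be replaced by a constant multiple of $d(1+\Omega/\gamma)$.

\appendix

\section{Results on exponential polynomials}\label{appA}

\subsection{The variation of the argument}

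The first lemma is Voorhoeve's inequality \cite{Vo}, in the form that we need. We include a proof for completeness.

\begin{lemma}\label{rolle}
For every non-zero $f\in\mathcal E$ and every interval $J$,
\[
\int_J\Big|\im\frac{f'}{f}-\omega_-\Big|\,dt\le\pi(d-1)+\Omega|J|.
\]
\end{lemma}

\begin{proof}
We may assume that $J$ is compact. List the eigenvalues as $\zeta_1,\ldots,\zeta_d$, repeating $\lambda_i$ exactly $m_i$ times, so that the numbers $\beta_k=\im\zeta_k$ are non-decreasing. Put $f_0=f$ and $f_k=f_{k-1}'-\zeta_kf_{k-1}$. Let $s\le d$ be the first index with $f_s\equiv0$.

We may also assume that $f_0,\ldots,f_{s-1}$ have no real zeros. Indeed, this is true for the translate $f(\cdot+\ii\eta)\in\mathcal E$ for all real $\eta$ outside a countable set, and Fatou's lemma allows us to let $\eta\to0$.

Put $b_k=\im(f_k'/f_k)$, so that $b_{s-1}=\beta_s$. Fix $1\le k<s$, and let $\theta$ be a smooth argument of $f_k/f_{k-1}=f_{k-1}'/f_{k-1}-\zeta_k$. Then
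\[
\sgn(\sin\theta)=\sgn(b_{k-1}-\beta_k),\qquad\theta'=b_k-b_{k-1}.
\]
The function $\chi=\operatorname{dist}(\theta,2\pi\mathbb Z)$ is Lipschitz on $J$ and takes values in $[0,\pi]$. It satisfies $\chi'=\sgn(\sin\theta)\,\theta'$ almost everywhere. Therefore, almost everywhere,
\[
|b_{k-1}-\beta_k|=\sgn(\sin\theta)(b_k-\beta_k)-\chi'\le|b_k-\beta_{k+1}|+(\beta_{k+1}-\beta_k)-\chi'.
\]
Integrate over $J$ and sum over $k=1,\ldots,s-1$. Each term $-\chi'$ contributes at most $\pi$, and the differences $\beta_{k+1}-\beta_k$ add up to at most $\Omega$.
\end{proof}

\subsection{The whole time axis}

The next lemma uses (\ref{strong}), which depends only on Lemmas \ref{ratio} and \ref{rolle}.

\begin{lemma}\label{whole}
Let $p\ge2$ and $\gamma>0$. For every non-zero $\phi\in\mathcal E^N$,
\[
1+\ell_\R(\phi)\le17(d-p+1)\,d\,(d+\Omega/\gamma).
\]
\end{lemma}

\begin{proof}
Write $\phi=\sum_i\phi_i$, where $\phi_i=\e^{\lambda_it}u_i(t)$ and $u_i$ is a vector polynomial. We omit the terms that vanish identically. Put
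\[
a_i=\|\phi_i\|,\qquad\nu=d-p,\qquad N_0=(\nu+1)d.
\]
Note that $|r_i-r_j|\ge\gamma|i-j|$.

\emph{Step 1: intervals with a dominant term.} For real $t$, the function $\|u_i(t)\|^2$ is a non-negative polynomial. Hence $\|u_i(t)\|=c_i\prod_k|t-z_{ik}|$, with at most $\nu$ complex points $z_{ik}$ in total.

Remove from $\R$ the open intervals with centers $\re z_{ik}$ and radius $4\nu/\gamma$. Their total length is at most $8\nu^2/\gamma$. The rest is a union of at most $\nu+1$ intervals, on which $|(\log\|u_i\|)'|\le\gamma/4$. On these intervals,
\begin{equation}\label{monotone}
\big(\log(a_i/a_j)\big)'\ge r_i-r_j-\gamma/2\ge\gamma(j-i)/2,\qquad i<j.
\end{equation}
So each of them splits into at most $p$ intervals $D$, on each of which a fixed $a_j$ is the largest. There are at most $N_0$ intervals $D$ in all.

Put $T=2\gamma^{-1}\log5$, and associate with $D$ the possibly empty interval
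\[
G=\{t:[t-T,t+T]\subseteq D\}.
\]
By (\ref{monotone}), on $G$ the ratios $\rho_i=a_i/a_j$, $i\ne j$, are monotone and satisfy
\[
\rho_i\le5^{-|i-j|},\qquad\rho_i\le2|\rho_i'|/\gamma.
\]
Consequently,
\begin{equation}\label{rho}
\sum_{i\ne j}\rho_i\le\frac12\ \text{ on }G,\qquad\sum_{i\ne j}\int_G|\rho_i'|\,dt\le\frac12.
\end{equation}

\emph{Step 2: the length on the intervals $G$.} Write $\mu_i$ and $v_i$ for $\mu_{\phi_i}$ and $v_{\phi_i}$, and put $w_i=\sqrt{v_i^2+(\im\mu_i-\omega_i)^2}$. By (\ref{strong}), applied to the single eigenvalue $\lambda_i$, we have $\int_\R w_i\,dt\le\pi(m_i-1)$.

Since $\re(\mu_i-\mu_j)=\rho_i'/\rho_i$, we have
\[
|\mu_i-\mu_j|\le|\rho_i'|/\rho_i+w_i+w_j+\Omega.
\]
On $G$ we also have $\|\phi\|\ge a_j/2$, by (\ref{rho}). Therefore
\begin{align*}
v_\phi\le\frac{\|\phi'-\mu_j\phi\|}{\|\phi\|}&\le2v_j+2\sum_{i\ne j}\rho_i\big(v_i+|\mu_i-\mu_j|\big)\\
&\le3\sum_iw_i+2\Big(1+\frac{2\Omega}{\gamma}\Big)\sum_{i\ne j}|\rho_i'|.
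\end{align*}
By (\ref{rho}), the intervals $G$ together contribute at most $3\pi\nu+N_0(1+2\Omega/\gamma)$ to the length.

\emph{Step 3: the remaining times.} The complement of the union of the intervals $G$ consists of at most $N_0+1$ intervals. Their total length is at most $8\nu^2/\gamma+2N_0T$. By (\ref{strong}), they contribute at most
\[
\pi(d-1)(N_0+1)+(8\nu^2+4N_0\log5)\,\Omega/\gamma.
\]
Since $\nu\le\nu^2\le N_0$, adding the two contributions gives
\[
1+\ell_\R(\phi)\le N_0\big(2\pi d+\pi+2+(10+4\log5)\,\Omega/\gamma\big)\le17N_0(d+\Omega/\gamma).\qedhere
\]
\end{proof}

\section{Small values of a complex Gaussian process}\label{appB}

The following lemma is a Rice-type estimate. The mean of the process enters only through the length of an augmented curve.

\begin{lemma}\label{crossing}
Let $\phi$ be a smooth non-vanishing curve of rows in $\C^n$. Let $f_0$ be a smooth scalar function, and let $g$ be standard Gaussian. For every interval $J$ and $0<\epsilon\le1/2$,
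\[
\Prob\big(|f_0(t)+\phi(t)g|<\epsilon\|\phi(t)\|\text{ for some }t\in J\big)\le\epsilon^2+\epsilon\,\ell_J\big((f_0,\phi)\big).
\]
\end{lemma}

\begin{proof}
We may assume $J=[a,b]$. Multiply $f_0$ and $\phi$ by $\|\phi(a)\|^{-1}\exp(-\int_a^t\mu_\phi)$. This changes neither the event nor the length, and afterwards $\|\phi\|=1$ and $\langle\phi',\phi\rangle=0$.

Put $X=f_0+\phi g$. For each $t$, the Gaussian variables $X(t)$ and $X'(t)$ are independent, and $X(t)$ has density $\pi^{-1}\e^{-|z-f_0(t)|^2}$. The speed $v$ of the curve $(f_0,\phi)$ satisfies
\[
v^2=\frac{|f_0'|^2+\|\phi'\|^2}{1+|f_0|^2}-\frac{|f_0|^2|f_0'|^2}{(1+|f_0|^2)^2}\ge\frac{|f_0'|^2+\|\phi'\|^2}{(1+|f_0|^2)^2}.
\]
Since $\E|X'|^2=|f_0'|^2+\|\phi'\|^2$, it follows that
\begin{equation}\label{derivative}
\E|X'|\le(1+|f_0|^2)\,v.
\end{equation}

The density bound gives $\Prob(|X(a)|<\epsilon)\le\epsilon^2$. Now let $0<\delta<\epsilon$, and write $\xi^-=\max\{-\xi,0\}$. If $|X(a)|\ge\epsilon$ and $\min_J|X|<\epsilon-\delta$, then
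\begin{equation}\label{descent}
\int_a^b(|X|')^-\,\mathbf 1_{\{\epsilon-\delta<|X|<\epsilon\}}\,dt\ge\delta.
\end{equation}
In polar coordinates $X=\varrho\e^{\ii\theta}$, we have $|X|'=\re(\e^{-\ii\theta}X')$. Moreover,
\[
\int_0^{2\pi}\big(\re\e^{-\ii\theta}z\big)^-d\theta=2|z|.
\]
By independence and (\ref{derivative}), the expectation of the integrand in (\ref{descent}) is at most
\[
\delta\epsilon\,\frac2\pi\,\e^{-(|f_0|-1/2)_+^2}\,\E|X'|\le\delta\epsilon\,\frac2\pi\,(1+|f_0|^2)\,\e^{-(|f_0|-1/2)_+^2}\,v\le\delta\epsilon\,v.
\]
For the last inequality, note that $(1+s^2)\e^{-(s-1/2)_+^2}$ attains its maximum over $s\ge0$ at $s=1$, and that $2\e^{-1/4}<\pi/2$.

By Markov's inequality, (\ref{descent}) has probability at most $\epsilon\int_Jv\,dt$. Letting $\delta\to0$ completes the proof.
\end{proof}

\end{document}
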